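# Private Information Retrieval for Graph-based Replication beyond Rate 4/(3N) with Two-Bit Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-error private information retrieval from $N$ non-colluding servers, where each file is an edge of a graph and is stored at its two endpoints. The best rate previously guaranteed for all simple graphs was $(4/3-o(1))/N$, and it is attainable with one-bit files (subpacketization $L=1$). We prove that $4/3$ is the optimal constant for $L=1$: on the complete graph, and on almost all graphs, no scheme for one-bit files, linear or not, has rate above $(4/3+o(1))/N$. We then exceed this constant on every simple graph. With $L=2$ we achieve rate $147/(110N)>1.3363/N$, and with $L$ depending on $N$ we achieve rate $(130+4\sqrt{13})/(107N)>1.3497/N$. Hence unit subpacketization cannot achieve capacity on the complete graph with $N\ge43$, or on almost any graph. We also give a new scheme with $L=1$. It replaces the independence number in the bound of Shanbhag and Krishnan by the fractional independence number, applies to multigraphs of uniform multiplicity, and achieves rate $\sqrt2/N$ on all triangle-free simple graphs.

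## I. Introduction

In private information retrieval (PIR) [1], a client fetches one file from a set of servers, and no single server may learn which file it is. The *rate* of a scheme is the file size divided by the expected download, and the *capacity* is the supremum of achievable rates. The *subpacketization* $L$ is the number of bits per file on which the scheme operates. For fully replicated storage, the capacity was found in [2]. It was attained with optimal subpacketization in [3] by a *variable-download* scheme, in which the download depends on the client's randomness.

Graph-based replication [4] stores each file on only two servers, so that servers are vertices and files are edges. Its capacity is studied in [5]–[8]. The complete graph $K_N$ is the central case, since a scheme for it serves every graph on $N$ vertices.

Shanbhag and Krishnan [8] considered what can be achieved with $L=1$. For a graph $G$ with independence number $\alpha(G)$, they obtained rate $\max\big(\frac{2}{2N-\alpha(G)},\frac1{N-1}\big)$, which is $4/(3N)$ on balanced complete bipartite graphs with $N\ge4$. Ge, Wang, Xu and Zhang [7] obtained rate $(4/3-o(1))/N$ on every graph, and their scheme can also be run with $L=1$. These results leave open whether $4/3$ can be exceeded on all graphs, and whether larger subpacketization helps.

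We answer both questions affirmatively. Section II fixes the model, and the remaining sections contain the following results (see also Table I).

- Section III gives a scheme with $L=1$ and rate at least $2/(2N-\alpha^*(G))$, where $\alpha^*(G)\ge\max(\alpha(G),N/2)$ is the fractional independence number. On triangle-free graphs it achieves $\sqrt2/N$. It extends to $r$-multigraphs.
- Section IV proves a converse for all schemes with $L=1$. The best such rate is $(4/3+o(1))/N$ on $K_N$ and on almost all graphs.
- Section V achieves rate $147/(110N)$ on every simple graph with $L=2$. Thus two is the minimal subpacketization at which a constant above $4/3$ can be guaranteed.
- Section VI raises the constant to $(130+4\sqrt{13})/107$, with subpacketization depending on $N$. Section VII concludes.

*Notation:* We write $[N]=\{1,\dots,N\}$. A graph $G=([N],E)$ is simple and has at least one edge. The set of edges at vertex $n$ is $E_n$, and $d_n=|E_n|$. The multigraph $G^{(r)}$ has $r$ parallel copies of each edge of $G$. The number $\alpha^*(G)$ is the maximum of $\sum_n t_n$ over $t\in[0,1]^N$ with $t_n+t_m\le1$ on every edge. "Almost all graphs" means a fraction $1-o(1)$ of the graphs on $[N]$. Entropies are in bits.

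**Table I.** Bounds on $N$ times the rate, up to $o(1)$ as $N\to\infty$. The upper bounds in the first three rows are for $K_N$.

| Graphs | $L$ | Earlier scheme | This work | Upper bound |
|---|---|---|---|---|
| All | $1$ | $4/3$ [7] | $4/3$ | $4/3$ (this work) |
| All | $2$ | $4/3$ [7] | $1.3363\ldots$ | $1.3922\ldots$ [7] |
| All | unrestricted | $4/3$ [7] | $1.3497\ldots$ | $1.3922\ldots$ [7] |
| $K_{N/2,N/2}$ | $1$ | $4/3$ [7], [8] | $\sqrt2$ | $3/2$ (this work) |

## II. System Model and Relevant Literature

### A. System model

We use the model of [8]. The files $W_e$, $e\in E$, are independent and uniform on $\mathbb F_2^L$, and server $n$ stores those with $e\in E_n$. The desired index $\theta$ is uniform on $E$. The client sends a query $Q_n$ to each server $n$, and $(\theta,Q_{[N]})$ is independent of the files. The response $A_n$ is a function of $Q_n$ and the files at server $n$. We require

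- *correctness:* $H(W_\theta\mid\theta,Q_{[N]},A_{[N]})=0$;
- *privacy:* $I(\theta;Q_n,A_n)=0$ for each $n$. Equivalently, the distribution of $Q_n$ does not depend on $\theta$.

The rate is $R=L/\sum_nH(A_n|Q_n)$. A scheme that downloads $D$ bits in expectation, with response lengths determined by the queries, has $R\ge L/D$. Let $\mathsf C_L(G)$ be the supremum of $R$ at subpacketization $L$, so that the capacity is $\mathsf C(G)=\sup_L\mathsf C_L(G)$. Our schemes for $K_N$ apply to any graph on $[N]$ by setting the absent files to zero.

In every scheme, $u$ and $v$ denote the two servers that store $W_\theta$. The other servers are called *helpers*.

### B. Summary of relevant literature

Rate $1/N$ on every graph was obtained in [4] by adding up responses in which the undesired files cancel. It was improved to $\frac{2^{N-1}}{2^{N-1}-1}\cdot\frac1N$ in [5], to $\frac{6}{5-2^{3-N}}\cdot\frac1N$ in [6], and to $(4/3-o(1))/N$ in [7, Theorem 1.12]. The last scheme converts to $L=1$ without loss of rate [7, Theorem 1.14].

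Theorems 1.10 and 1.11 of [7] give the upper bounds
$$N\,\mathsf C(K_N)\le\frac1{e-2}+o(1),\qquad N\,\mathsf C(K_{N/2,N/2})\le\frac1{\sqrt e-1}+o(1),$$
whose constants are about $1.3922$ and $1.5415$. For multigraphs, [6] shows $\mathsf C(K_N^{(r)})\le1/(N-(N-1)2^{-r})$. More recent papers such as [9], [10] relax the privacy requirement, and [9] reports the scheme of [8] as the best known for balanced bipartite graphs.

Our constructions borrow cancellation by summation from [4] and the null query from [3], [7], [8].

## III. A New PIR Scheme for General Graphs with $L=1$

We treat graphs and multigraphs together. Simple graphs are the case $r=1$.

**Theorem 1.** *Let $r\ge1$ and $\rho=1-2^{-r}$. Suppose that $p_1,\dots,p_N\in[\rho,1]$ satisfy*
$$p_ip_j\ge\rho\quad\text{for every edge }\{i,j\}\text{ of }G,\tag{1}$$
$$\rho\,p_i/p_n\le p_i+p_j-1\quad\text{for every ordering }(i,j,n)\text{ of every triangle of }G.\tag{2}$$
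*Then $G^{(r)}$ has a PIR scheme with $L=1$ and expected download*
$$D=\sum_{n}p_n\big(1-(1-\rho/p_n)^{d_n}\big)\le\sum_np_n .$$

**Corollary 1.** *With $L=1$, rate $1/(N-2^{-r}\alpha^*(G))$ is achievable on every $G^{(r)}$. If $G$ is triangle-free, so is rate $1/(N\sqrt{1-2^{-r}})$, which equals $\sqrt2/N$ for $r=1$.*

The idea is to let server $n$ take part with probability $p_n$, and to query a random subgraph on the participating servers.

*Remark (Comparison with prior work).* The bounds of [8] have $\alpha(G)$ in place of $\alpha^*(G)$. For $K_N^{(r)}$, [8] states a download of $N-2^{1-r}$. Ours is at most $N-N2^{-r-1}$, which is smaller for $N\ge5$. By the converse of [6], our saving over a download of $N$ is at least half the largest possible saving. For $K_{N/2,N/2}$, the constant rises from $4/3$ to $\sqrt2$.

*Example 1.* On $K_N$ with $r=1$, take $p_n=3/4$. Each server is left out with probability $1/4$. Otherwise it returns a sum that contains each of its files independently with probability $2/3$. The download is $\frac{3N}4(1-3^{1-N})$, which is below the value $N-1$ of [8] for all $N\ge4$.

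### A. Query generation and responses

The query to server $n$ consists of a vector $\sigma_{n,m}\in\mathbb F_2^r$ for each neighbor $m$. The server returns the sum of the files selected by these vectors, and returns nothing if they are all zero. Put $\xi_n=\rho/p_n$ and $\pi=p_u+p_v-1$. Suppose that $W_\theta$ is the $k$-th file shared by $u$ and $v$.

1. Choose $\sigma_{u,v}$ uniformly, and obtain $\sigma_{v,u}$ from it by flipping coordinate $k$. Server $i\in\{u,v\}$ is *active* if its vector is nonzero. If its vector is zero, it is active with probability $(p_i-\rho)/(1-\rho)$.
2. Make each helper $n$ active independently with probability $p_n$.
3. Switch *on* each edge $\{n,m\}\ne\{u,v\}$ of $G$ with probability $\rho/(p_np_m)$ if both ends are active, and leave it off otherwise. These choices are independent, with one exception. If $u,v,n$ are all active and form a triangle, the edges $\{u,n\}$ and $\{v,n\}$ are drawn jointly, with the stated marginals, so that both are on with probability $\xi_n^2/\pi$.
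4. For each edge that is on, let $\sigma_{n,m}=\sigma_{m,n}$ be an independent uniform nonzero vector. For each edge that is off, let both be zero.

In Step 1, server $i$ is active with probability $p_i$. At least one of $u,v$ is active, so both are active with probability $\pi$.

The probabilities in Step 3 are at most one by (1). The joint draw has marginals $a=\xi_n/p_u$ and $b=\xi_n/p_v$. It exists because
$$a+b-1\le ab\le\xi_n^2/\pi\le\min(a,b).$$
The middle inequality holds since $0<\pi\le p_up_v$, and the last one is (2).

### B. Verifying correctness

Each undesired file has the same coefficient at its two servers, and the two coefficients of $W_\theta$ differ. The responses therefore sum to $W_\theta$.

### C. Verifying privacy

We show that $Q_n$ has the following distribution for every $\theta$. With probability $1-p_n$ the server is inactive and its query is zero. Otherwise its vectors are independent, and each is uniform nonzero with probability $\xi_n$ and zero with probability $1-\xi_n$.

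Given that $u$ is active, $\sigma_{u,v}$ is uniform nonzero with probability $\rho/p_u=\xi_u$. Given any outcome of Step 1 with $u$ active, the other edges $\{u,m\}$ are on independently with probability $p_m\cdot\rho/(p_up_m)=\xi_u$. The same argument applies to $v$.

Now condition on a helper $n$ being active. Each edge $\{n,m\}$ is on with probability $p_m\cdot\rho/(p_np_m)=\xi_n$. These events depend on disjoint sets of independent choices, except for the two with $m=u$ and $m=v$. If both of those edges exist, they are both on with probability $\pi\cdot\xi_n^2/\pi=\xi_n^2$, so they too are independent.

### D. Rate

Server $n$ returns one bit with probability $p_n(1-(1-\xi_n)^{d_n})$. This proves Theorem 1.

For triangle-free $G$, Corollary 1 follows from $p_n=\sqrt\rho$. For general $G$, the maximum defining $\alpha^*(G)$ is attained at some $t\in\{0,\frac12,1\}^N$ [11]. Put $p_n=1-2^{-r}t_n$. Then $p_ip_j\ge1-2^{-r}(t_i+t_j)\ge\rho$ on every edge, which is (1). Condition (2) is equivalent to $t_j/p_i\le(1-t_n)/p_n$, and we check it by cases.

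- If $t_j=0$, it is trivial.
- If $t_j=1$, then $t_i=t_n=0$ and equality holds.
- If $t_j=\frac12$, then $t_i,t_n\le\frac12$. For $t_n=\frac12$ use $p_i\ge p_n$, and for $t_n=0$ use $p_i\ge\frac12$.

Since $\sum_np_n=N-2^{-r}\alpha^*(G)$, Corollary 1 follows. ∎

## IV. A Converse for $L=1$

**Theorem 2.** *For every graph $G$ and every random nonempty set of edges $\Delta\subseteq E$,*
$$\mathsf C_1(G)\le\beta:=\max_{n\in[N]}\ \max_{S\subseteq E_n}P\big(|S\cap\Delta|\text{ is odd}\big).$$

**Corollary 2.**

*(a) For $N\ge3$,*
$$\frac43<N\,\mathsf C_1(K_N)\le\frac{(4N-5)^2}{12(N-1)(N-2)}=\frac43+O(1/N).$$

*(b) Almost all graphs $G$ satisfy $N\,\mathsf C_1(G)=4/3+o(1)$.*

*(c) For even $N\ge4$, we have $\sqrt2\le N\,\mathsf C_1(K_{N/2,N/2})\le3/2+O(1/N)$.*

The idea is that flipping any nonempty set of one-bit files must change some response. We bound the probability of such a change in terms of the entropy of the response, using the standard Fourier expression for influences (see [12]).

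*Remark (Comparison with prior work).* The converses in [5]–[7] hold for every $L$. Theorem 2 needs one-bit files, and Section V shows that it fails for $L=2$. It does not assume that responses are linear, or that they consist of one bit.

### A. Sensitivity of one response

**Claim 1.** *A random variable $A$ with finitely many values, of probabilities $q_a$, satisfies $H(A)\ge2(1-\sum_aq_a^2)$.*

This inequality is known (see [13]), and we include a proof. Merge two values of probabilities $s$ and $t$. The right side drops by $4st$. The left side drops by $(s+t)\,h\big(\frac s{s+t}\big)\ge\frac{4st}{s+t}\ge4st$, by the standard bound $h(z)\ge4z(1-z)$ on the binary entropy. Once all values are merged, both sides are zero, which proves the claim.

Let $W\in\mathbb F_2^E$ be the database, taken independent of $\Delta$, and let $1_\Delta$ be the indicator vector of $\Delta$.

**Claim 2.** *If $f(W)$ depends only on the files in $E_n$, then $P\big(f(W)\ne f(W+1_\Delta)\big)\le\beta\,H(f(W))$.*

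To prove this, let $g_a$ be the real-valued indicator of $f=a$, with mean $q_a$. Expand it as $g_a(w)=\sum_{S\subseteq E_n}\hat g_a(S)(-1)^{\sum_{e\in S}w_e}$. For fixed $\Delta$, Parseval's identity gives
$$P\big(f(W)\ne f(W+1_\Delta)\big)=\frac12\sum_a\mathbb E\big(g_a(W)-g_a(W+1_\Delta)\big)^2=2\sum_a\ \sum_{S:\,|S\cap\Delta|\text{ odd}}\hat g_a(S)^2 .$$
The average of this over $\Delta$ is at most
$$2\beta\sum_a\sum_{S\neq\emptyset}\hat g_a(S)^2=2\beta\sum_a(q_a-q_a^2).$$
Claim 1 completes the proof.

### B. Proof of Theorem 2

Write $A_n=f_n(Q_n,W)$. Fix a value of $\Delta$ and an edge $e\in\Delta$, and condition on $\theta=e$. The databases $W$ and $W+1_\Delta$ differ in the desired file, and every database has positive probability given the queries. By correctness, some response differs between the two, almost surely. The union bound gives
$$1\le\sum_nP\big(f_n(Q_n,W)\ne f_n(Q_n,W+1_\Delta)\big).\tag{3}$$
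Each term involves only one query. By privacy, (3) therefore also holds without conditioning on $\theta$.

Average (3) over $\Delta$, taken independent of the queries, and apply Claim 2 for each value of $Q_n$. This yields $1\le\beta\sum_nH(A_n|Q_n)$, that is, $R\le\beta$. ∎

### C. Proof of Corollary 2

The lower bounds come from Example 1 and Corollary 1.

For (a) and (b), let $\Delta$ be a uniform edge with probability $\frac12$, and the edge set of a uniform triangle otherwise. A triangle meets $S\subseteq E_n$ in an odd number of edges exactly when it contains one edge of $S$ and one edge of $E_n\setminus S$.

(a) If $|S|=k$, the probability of an odd intersection is
$$\frac{k}{2\binom N2}+\frac{k(N-1-k)}{2\binom N3}=\frac{k(4N-5-3k)}{N(N-1)(N-2)}.$$
The numerator is at most $(4N-5)^2/12$.

(b) Almost all graphs have all degrees $(1+o(1))N/2$ and have $(1+o(1))N^3/48$ triangles. They also have at most $|X||Y|/2+N^{3/2}$ edges between any two disjoint vertex sets $X,Y$. Indeed, by Hoeffding's inequality, each of the at most $3^N$ pairs violates this with probability at most $e^{-8N}$. For such a graph and $|S|=xd_n$, the probability of an odd intersection is at most
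$$\frac12\cdot\frac{xN/2}{N^2/4}+\frac12\cdot\frac{x(1-x)N^2/8}{N^3/48}+o(1/N)=\frac{4x-3x^2+o(1)}N,$$
uniformly in $n$ and $S$. Finally, $4x-3x^2\le4/3$.

(c) Let $\Delta$ be a uniform edge with probability $\frac23$, and a uniform 4-cycle otherwise. For $|S|=xN/2$, the probability of an odd intersection is
$$\frac23\cdot\frac{2x}N+\frac13\cdot\frac{8x(1-x)}{N-2}=\frac{4x-\frac83x^2}{N}+O(N^{-2}),$$
and $4x-\frac83x^2\le\frac32$. ∎

## V. A New PIR Scheme for General Graphs with $L=2$

**Theorem 3.** *Every simple graph on $N$ vertices has a variable-download PIR scheme, linear over $\mathbb F_2$, with $L=2$ and rate $R\ge\frac{147}{110N}$. Each server returns at most two bits.*

A server that answers with two bits can place a bit of a file along any of the three lines of $\mathbb F_2^2$. Two parallel runs of a one-bit scheme use only the two coordinate lines. Our scheme also uses the third.

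*Remark (Comparison with prior work).* We have $147/110=4/3+1/330$. By Corollary 2(a), this rate exceeds that of every scheme with $L=1$ on $K_N$ once $N\ge223$. It therefore also exceeds that of every scheme which converts to one-bit files without loss.

We describe the scheme on $K_N$.

### A. General structure of queries and responses

The subspaces of $\mathbb F_2^2$ are $O=\{0\}$, the whole space $F$, and the lines $\ell_1,\ell_2,\ell_3$ spanned by $(1,0)^T,(0,1)^T,(1,1)^T$.

A query to server $n$ is a list of binary $2\times2$ matrices $M_{n,e}$, $e\in E_n$, and it asks for $\sum_eM_{n,e}W_e$. The *label* of $e$ is the column space of $M_{n,e}$. Given the labels, the matrices in a query will always be independent and uniform among those with the given column spaces.

In a query of a given *type*, the labels are independent, with the distribution shown in Table II. We write $\mathsf T_1'$ for $\mathsf T_1$ with $\ell_2$ in place of $\ell_1$. Let $\mathcal D$ be the mixture of types given by the last column. We will arrange that every query has distribution $\mathcal D$.

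**Table II.** Query types. Label probabilities are in tenths.

| Type | $F$ | $\ell_1$ | $\ell_2$ | $\ell_3$ | $O$ | Bits returned (at most) | Probability in $\mathcal D$ |
|---|---|---|---|---|---|---|---|
| $\mathsf T_3$ | 3 | 2 | 2 | 2 | 1 | 2 | $315/1323$ |
| $\mathsf T_2$ | 5 | 2 | 2 | 0 | 1 | 2 | $443/1323$ |
| $\mathsf T_1$ | 0 | 7 | 0 | 0 | 3 | 1 | $464/1323$ |
| $\mathsf T_0$ | 0 | 0 | 0 | 0 | 10 | 0 | $101/1323$ |

The *class* of a helper's query describes the unordered pair of labels on its edges to $u$ and $v$. The classes are $FF$, $F\ell$, $FO$, $\ell\ell'$ (two distinct lines), $\ell\ell$ (the same line twice), $\ell O$ and $OO$.

### B. Query generation

Steps 1–3 build preliminary queries, which we call *requests*. Step 4 turns them into the queries that are sent.

*Step 1: Choosing a pattern.* Name the two servers storing $W_\theta$ as $u$ and $v$ in uniformly random order. Choose a pattern from Table III with probability equal to its weight divided by $13230$. The pattern gives each of $u,v$ a type and a label for the edge $\theta$. The last two columns are consequences of Step 2, recorded for later use.

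**Table III.** Patterns. The last two columns give, in tenths, the probability that a given helper has each class and a type of the indicated group. Starred entries always have type $\mathsf T_3$.

| No. | Weight | At $u$ | At $v$ | $c$ | Type $\mathsf T_3$ or $\mathsf T_2$ | Type $\mathsf T_1$ or $\mathsf T_1'$ |
|---|---|---|---|---|---|---|
| 1 | 1890 | $\mathsf T_3,\ell_1$ | $\mathsf T_3,\ell_2$ | $c_1$ | $FF:3,\ \ell\ell:2^*$ | $\ell\ell:4$ |
| 2 | 1890 | $\mathsf T_3,F$ | $\mathsf T_0,O$ | $c_2$ | $FO:3,\ \ell O:2^*$ | $\ell O:4$ |
| 3 | 630 | $\mathsf T_2,F$ | $\mathsf T_3,O$ | $c_1$ | $FF:3,\ F\ell:2^*$ | $\ell\ell:4$ |
| 4 | 384 | $\mathsf T_2,\ell_1$ | $\mathsf T_2,\ell_2$ | $c_1$ | $FF:5$ | $\ell\ell:4$ |
| 5 | 886 | $\mathsf T_2,F$ | $\mathsf T_2,O$ | $c_1$ | $FF:5$ | $\ell\ell:4$ |
| 6 | 2784 | $\mathsf T_2,F$ | $\mathsf T_1,O$ | $c_3$ | $F\ell:5$ | $\ell\ell:2,\ \ell O:2$ |
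| 7 | 2776 | $\mathsf T_2,\ell_2$ | $\mathsf T_1,\ell_1$ | $c_3$ | $F\ell:5$ | $\ell\ell:2,\ \ell O:2$ |
| 8 | 130 | $\mathsf T_2,F$ | $\mathsf T_0,O$ | $c_2$ | $FO:5$ | $\ell O:4$ |
| 9 | 958 | $\mathsf T_1',\ell_2$ | $\mathsf T_1,\ell_1$ | $c_4$ | $\ell\ell':5$ | $\ell O:4$ |
| 10 | 902 | $\mathsf T_1',\ell_2$ | $\mathsf T_1,\ell_1$ | – | $\ell\ell':7^*$ | $OO:2$ |

The parameters in the table are
$$c_1=\frac{2835}{13910},\qquad c_2=\frac{1890}{6320},\qquad c_3=\frac{10080}{27800},\qquad c_4=\frac{1246}{4790}.$$

*Step 2: Labeling the other edges.* In patterns 1–9, draw for each helper $n$ an independent subspace $Z_n$ from the label distribution of $\mathsf T_3$. Put $V_n=F$ if $Z_n=\ell_3$, and $V_n=Z_n$ otherwise. A helper with $V_n=O,\ell_1,\ell_2$ has type $\mathsf T_0,\mathsf T_1,\mathsf T_1'$, respectively. The types of the helpers with $V_n=F$ are set by one common coin, which shows heads with probability $c$.

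- On heads, they all have type $\mathsf T_3$.
- On tails in patterns 1–3, those with $Z_n=\ell_3$ have type $\mathsf T_3$ and the others have type $\mathsf T_2$.
- On tails in patterns 4–9, they all have type $\mathsf T_2$.

The edge from $i\in\{u,v\}$ to helper $n$ gets label $Z_n$, $V_n$, $V_n\cap\ell_1$, $V_n\cap\ell_2$ or $O$, according as $i$ has type $\mathsf T_3$, $\mathsf T_2$, $\mathsf T_1$, $\mathsf T_1'$ or $\mathsf T_0$.

The edge between helpers $n,m$ gets label $V_n\cap V_m$. If both have type $\mathsf T_3$, this label is independently replaced by $\ell_3$, with probability $2/5$ on heads and probability $1$ on tails.

In pattern 10, each helper independently has type $\mathsf T_3,\mathsf T_1,\mathsf T_0$ with probabilities $\frac7{10},\frac2{10},\frac1{10}$. A $\mathsf T_3$ helper has label $\ell_2$ toward $u$, and label $\ell_1$ toward $v$ and toward every $\mathsf T_1$ helper. An edge between two $\mathsf T_3$ helpers independently gets $F,\ell_2,\ell_3$ with probabilities $\frac37,\frac27,\frac27$. All remaining edges other than $\theta$ get $O$.

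*Step 3: Choosing the matrices.* For each $e\ne\theta$, independently choose a uniform matrix whose column space is the label of $e$, and use it at both ends.

In every pattern, the two labels of $\theta$ are complementary subspaces. Let $\Pi_u,\Pi_v$ be the projections onto them, so that $\Pi_u+\Pi_v$ is the identity. Choose a uniform invertible matrix $B$, and put $M_{i,\theta}=\Pi_iB$ for $i\in\{u,v\}$. Each $M_{i,\theta}$ is uniform among the matrices with its column space, because right multiplication by invertible matrices is transitive on them.

*Step 4: From requests to queries.* Perform the following independently at each server.

1. Multiply all matrices of the request on the left by one common matrix. For $\mathsf T_3$ this is a uniform invertible matrix, which permutes the three lines uniformly. For $\mathsf T_2$ it is the identity or the row swap, with equal probability. For $\mathsf T_1'$ it is the row swap, so that the type becomes $\mathsf T_1$. Other requests are unchanged.
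2. At a helper, *enlarge* a $\mathsf T_1$ request with probability $3544/26280$ if its class is $\ell\ell$, and with probability $3544/23032$ if its class is $\ell O$. To enlarge it, draw a $\mathsf T_2$ query conditioned on having the same first rows and the same labels toward $u$ and $v$. Then swap the two rows throughout with probability $1/2$.
3. At a helper, replace a $\mathsf T_0$ request by a dummy query. The dummy has type $\mathsf T_3,\mathsf T_2,\mathsf T_1,\mathsf T_0$ with probabilities proportional to $315,443,2372,10100$, and is conditioned on having class $OO$.

### C. Verifying correctness

Let $Y_n=\sum_eM_{n,e}W_e$ be the value asked for by the request of Step 3. The client recovers $Y_n$ from the response. Indeed, left multiplication is invertible, an enlarged query contains the original row, and a dummy is sent only when $Y_n=0$. Undesired files have equal matrices at both ends, so
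$$\sum_nY_n=(\Pi_u+\Pi_v)BW_\theta=BW_\theta .$$
Since $B$ is invertible, the client obtains $W_\theta$.

### D. Verifying privacy

*The two servers storing $W_\theta$.* Given Step 1, the labels from such a server to the helpers are independent and follow the distribution of its type. This distribution is invariant under the multiplication in Step 4. That multiplication also makes the label of $\theta$, when it is a line, uniform over the lines allowed by the type.

It remains to check the joint distribution of the type and the dimension of the label of $\theta$. The server plays each of the roles $u,v$ with probability $1/2$. In units of $1/13230$, Table III gives:

| Type | $F$ | A line | $O$ |
|---|---|---|---|
| $\mathsf T_3$ | $945=315\cdot3$ | $1890=315\cdot6$ | $315$ |
| $\mathsf T_2$ | $2215=443\cdot5$ | $1772=443\cdot4$ | $443$ |
| $\mathsf T_1$ | $0$ | $3248=464\cdot7$ | $1392=464\cdot3$ |
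| $\mathsf T_0$ | $0$ | $0$ | $1010=101\cdot10$ |

These agree with Table II, so the query has distribution $\mathcal D$.

*A helper $n$.* Condition on Step 1, the coin and $Z_n$ (in pattern 10, on Step 1 and the type of $n$). This fixes the type of $n$ and its labels toward $u$ and $v$. Its labels toward the other helpers are then independent, and they follow the distribution of its type, as we now check.

- In patterns 1–9, $V_m$ has the label distribution of $\mathsf T_2$, and it contains each of $\ell_1,\ell_2$ with probability $7/10$. This settles types $\mathsf T_2,\mathsf T_1,\mathsf T_1'$. For type $\mathsf T_3$, the replacement rule moves probability $\frac5{10}\cdot\frac25$ (heads) or $\frac2{10}\cdot1$ (tails) from $F$ to $\ell_3$, as required.
- In pattern 10, a $\mathsf T_3$ helper sees $F,\ell_1,\ell_2,\ell_3,O$ with probabilities $3,2,2,2,1$ tenths. A $\mathsf T_1$ helper sees $\ell_1$ with probability $7/10$.

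Consider the request after item 1 of Step 4. By that item and the random naming of $u,v$, the ordered pair of labels toward the two servers storing $W_\theta$ is uniform among the pairs allowed by the type and class. The same is true under $\mathcal D$. Thus, given its type and class, the request is distributed as under $\mathcal D$.

Dummy queries have this property by definition. Enlarged queries have it as well. To see this, note that the first row of a $\mathsf T_2$ matrix is uniform nonzero with probability $7/10$ and zero otherwise, exactly as for $\mathsf T_1$.

So it suffices to compare the probabilities of the types and classes. In units of $1/132300$, Table II gives the following values under $\mathcal D$.

| Type | $FF$ | $F\ell$ | $FO$ | $\ell\ell'$ | $\ell\ell$ | $\ell O$ | $OO$ |
|---|---|---|---|---|---|---|---|
| $\mathsf T_3$ | 2835 | 11340 | 1890 | 7560 | 3780 | 3780 | 315 |
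| $\mathsf T_2$ | 11075 | 17720 | 4430 | 3544 | 3544 | 3544 | 443 |
| $\mathsf T_1$ | 0 | 0 | 0 | 0 | 22736 | 19488 | 4176 |
| $\mathsf T_0$ | 0 | 0 | 0 | 0 | 0 | 0 | 10100 |

We now compute the same probabilities for the scheme, in the same units. An unstarred entry in the sixth column of Table III has type $\mathsf T_3$ with probability $c$, and type $\mathsf T_2$ otherwise. That column therefore gives:

| Class | Unstarred total | Starred total | $\mathsf T_3$ | $\mathsf T_2$ |
|---|---|---|---|---|
| $FF$ | $3(1890+630)+5(384+886)=13910$ | 0 | 2835 | 11075 |
| $F\ell$ | $5(2784+2776)=27800$ | 1260 | 11340 | 17720 |
| $FO$ | $3\cdot1890+5\cdot130=6320$ | 0 | 1890 | 4430 |
| $\ell\ell'$ | $5\cdot958=4790$ | 6314 | 7560 | 3544 |
| $\ell\ell$ | 0 | 3780 | 3780 | 0 |
| $\ell O$ | 0 | 3780 | 3780 | 0 |

The remaining requests are accounted for as follows.

- The $\mathsf T_1$ requests of class $\ell\ell$ have total $4(1890+630+384+886)+2(2784+2776)=26280$. Enlargement moves $3544$ to $\mathsf T_2$ and leaves $22736$.
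- The $\mathsf T_1$ requests of class $\ell O$ have total $4(1890+130+958)+2(2784+2776)=23032$. Enlargement moves $3544$ to $\mathsf T_2$ and leaves $19488$.
- The $\mathsf T_1$ requests of class $OO$ have total $2\cdot902=1804$. The $\mathsf T_0$ requests have total $13230=315+443+2372+10100$. Since $1804+2372=4176$, the dummies complete the column $OO$.

All entries agree, so the helper's query has distribution $\mathcal D$. As $\mathcal D$ does not depend on $\theta$, the scheme is private.

### E. Rate

By Table II, the expected download per server is at most
$$\frac{2\cdot315+2\cdot443+464}{1323}=\frac{220}{147}\text{ bits}.$$
The client retrieves two bits, so $R\ge147/(110N)$. This proves Theorem 3. ∎

## VI. A Higher-Rate Scheme with Larger Subpacketization

**Theorem 4.** *Every simple graph on $N$ vertices has a linear fixed-download PIR scheme, with subpacketization depending on $N$, whose rate satisfies*
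$$R>\frac{130+4\sqrt{13}}{107}\cdot\frac1N>\frac{1.3497}{N}.$$

**Corollary 3.** *We have $\mathsf C_1(K_N)<\mathsf C(K_N)$ for all $N\ge43$. Moreover, $\mathsf C_1(G)<\mathsf C_2(G)$ for almost all graphs $G$.*

The first statement holds because the upper bound in Corollary 2(a) decreases in $N$ and equals $27889/20664<1.3497$ at $N=43$. The second combines Corollary 2(b) with Theorem 3.

The scheme replaces the three lines of Section V by many lines over a larger field.

*Remark (Comparison with prior work).* Theorem 4 closes more than a quarter of the gap between the asymptotic constants $4/3$ and $1/(e-2)$ of [7]. The improvement concerns large $N$: the rates computed in [7] for $3\le N\le10$ exceed the bound stated here. Sums indexed by subsets go back to [2] and are used on graphs in [5]–[7]. Random invertible precoding combined with MDS codes appears in [14]. The additional ingredients here are the rounds $\mathsf R_3$ and $\mathsf R_4$ below.

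### A. General structure of queries and responses

We again work on $K_N$. Let $y=(\sqrt{13}-3)/2$ and $x=1-y$, so that
$$2y+y^2=x.\tag{4}$$
For sets $S\subseteq X$, put $\omega_X(S)=x^{|S|}y^{|X|-|S|}$. Fix a power of two $q\ge N^2$ and a large integer $\kappa$. Terms written $O(1)$ depend on $N$ but not on $\kappa$.

Files are vectors in $\mathbb F_q^\Lambda$, with $\Lambda$ fixed below. A *symbol* of a file is a linear functional of it. For $\gamma\in\mathbb F_q$, put $z(\gamma)=(1,\gamma)^T$. Server $n$ returns blocks of two kinds, in which $w_m$ denotes a symbol of the file it shares with $m$:

- a *sum* $\sum_{m\in S}w_m$, with *support* $S\subseteq[N]\setminus\{n\}$;
- a *pair* $\sum_{m\ne n}z(\gamma_m)w_m\in\mathbb F_q^2$, with distinct $\gamma_m$.

Every query to server $n$ follows one template. It asks for $\lceil\kappa\,\omega_{[N]\setminus\{n\}}(S)\rceil$ sums with each nonempty support $S$, and for $\lceil\kappa xy^2\rceil$ pairs, in a fixed order. The template thus uses $\kappa x(1+y^2)+O(1)$ symbols of each stored file.

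### B. Query generation and correctness

For each file, the client independently chooses a uniform ordered basis of its $\Lambda$-dimensional space of symbols. A *fresh* symbol is the next unused element of this basis.

Let $X$ be the set of helpers. The retrieval is made up of rounds of four kinds, all sent together. In each round, $a$ and $b$ denote fresh symbols of $W_\theta$, and $w_{nm}=w_{mn}$ denotes a fresh symbol of the file on the edge $\{n,m\}$. Empty sums are not requested.

*Round $\mathsf R_1(i,S)$, for $i\in\{u,v\}$ and $S\subseteq X$.* Put a fresh symbol on each edge inside $S\cup\{i\}$. Each server of this set returns the sum of the symbols on its edges, and server $i$ includes $a$ in its sum. The responses add up to $a$.

*Round $\mathsf R_2(i,S)$, for $i\in\{u,v\}$ and $S\subseteq X$.* Do the same with the servers of $S\cup\{u,v\}$ and the edges among them other than $\theta$. Again only server $i$ includes $a$, and the responses add up to $a$.

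*Round $\mathsf R_3(S)$, for $S\subseteq X$.* Choose distinct field elements uniformly: one element $\gamma_m$ for each server $m\notin S$, and one element $\gamma_{nm}=\gamma_{mn}$ for each edge inside $S$. For $n\in S$ and $m\notin S$, put $\gamma_{nm}=\gamma_m$.

Each $n\in S$ returns the pair $P_n=\sum_{m\ne n}z(\gamma_{nm})w_{nm}$. Each $m\notin S$ returns the sum $s_m=\sum_{n\in S}w_{nm}$, except that $s_u$ also includes $a$ and $s_v$ also includes $b$. In characteristic two,
$$\sum_{n\in S}P_n+\sum_{m\notin S}z(\gamma_m)s_m=z(\gamma_u)a+z(\gamma_v)b .$$
Since $\gamma_u\ne\gamma_v$, this determines $a$ and $b$.

*Round $\mathsf R_4(J)$, for a set $J\subseteq\binom X2$ of edges between helpers.* Choose distinct $\gamma_1,\dots,\gamma_N$ uniformly. Put two fresh symbols $w_{nm},w'_{nm}$ on each edge of $J$, and let $J_n$ be the set of neighbors of $n$ in $J$. Servers $u$ and $v$ return the pairs
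$$P_u=z(\gamma_u)a+\sum_{n\in X}z(\gamma_n)w_{un},\qquad P_v=z(\gamma_v)b+\sum_{n\in X}z(\gamma_n)w_{vn}.$$
Each helper $n$ returns two sums,
$$s_n=w_{un}+w_{vn}+\sum_{m\in J_n}w_{nm},\qquad s'_n=\sum_{m\in J_n}\big(w'_{nm}+\gamma_nw_{nm}\big).$$
From these the client forms
$$Y_n=z(\gamma_n)s_n+(0,s'_n)^T=z(\gamma_n)(w_{un}+w_{vn})+\sum_{m\in J_n}(w_{nm},w'_{nm})^T .$$
Hence $P_u+P_v+\sum_{n\in X}Y_n=z(\gamma_u)a+z(\gamma_v)b$, which determines $a$ and $b$.

Each round is repeated the following number of times, rounded down. Every repetition uses fresh symbols and independent field elements.

| Round | $\mathsf R_1(i,S)$ | $\mathsf R_2(i,S)$ | $\mathsf R_3(S)$ | $\mathsf R_4(J)$ |
|---|---|---|---|---|
| Repetitions | $\kappa y\,\omega_X(S)$ | $\kappa y\,\omega_X(S)$ | $\kappa y^2\omega_X(S)$ | $\kappa xy^2\omega_{\binom X2}(J)$ |

Define $\Lambda$ as the total number of desired symbols recovered. It does not depend on $\theta$, and by (4),
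$$\Lambda=\kappa(4y+2y^2+2xy^2)+O(1)=2\kappa x(1+y^2)+O(1).$$
The recovered symbols form a basis, so they determine $W_\theta$.

### C. Verifying privacy

We first check that the rounds fit into the template. Rounding down only lowers the counts that follow.

At server $u$, count the sums with helper part $S\subseteq X$ in units of $\kappa\,\omega_X(S)$. At a helper $n$, count those with helper part $S\subseteq X\setminus\{n\}$ in units of $\kappa\,\omega_{X\setminus\{n\}}(S)$. The cases with $u$ and $v$ exchanged are symmetric.

| Server | Support | Contributing rounds | Count | Template |
|---|---|---|---|---|
| $u$ | $S\cup\{v\}$ | $\mathsf R_1(u,S)$, $\mathsf R_2(u,S)$, $\mathsf R_3(S)$ | $2y+y^2$ | $x$ |
| $u$ | $S$ | $\mathsf R_2(v,S)$ | $y$ | $y$ |
| $n$ | $S\cup\{u\}$ | $\mathsf R_1(u,S\cup\{n\})$ | $xy$ | $xy$ |
| $n$ | $S\cup\{u,v\}$ | both $\mathsf R_2(i,S\cup\{n\})$; $\mathsf R_4(J)$ with $J_n=S$ | $2xy+xy^2$ | $x^2$ |
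| $n$ | $S$ | $\mathsf R_3(S)$; $\mathsf R_4(J)$ with $J_n=S$ | $y^3+xy^2$ | $y^2$ |

By (4) and $x+y=1$, the last two columns are equal.

Pairs are requested from $u$ and $v$ only in rounds $\mathsf R_4$, and from a helper $n$ only in rounds $\mathsf R_3(S)$ with $n\in S$. In both cases there are at most $\kappa xy^2$ of them. So the rounds fit. In particular, an undesired file consumes at most $\Lambda/2+O(1)$ fresh symbols, and these are available for large $\kappa$.

The symbols of any one file requested from any one server are linearly independent. The client fills the unused positions of the template with dummy blocks. It extends each list of symbols to a linearly independent list of the template length, uniformly at random. It also gives each dummy pair independent, uniformly chosen distinct field elements.

A server returns at most one pair per repetition of a round. Hence the tuples of field elements in its pairs are independent and uniform among tuples with distinct entries. Given all field elements, the random bases make its list of symbols from each file uniform among linearly independent lists of the template length, independently across files. This description of the query does not involve $\theta$, so the scheme is private.

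### D. Rate

Each server returns $\kappa(1-y^{N-1}+2xy^2)+O(1)$ field elements. As $\kappa\to\infty$, the ratio of $\Lambda$ to this number tends to
$$\frac{2x(1+y^2)}{1-y^{N-1}+2xy^2}>\frac{2x(1+y^2)}{1+2xy^2}=\frac{10-28y}{9-26y}=\frac{130+4\sqrt{13}}{107},$$
where we used $y^2=1-3y$ and $xy^2=4-13y$. Taking $\kappa$ large proves Theorem 4. ∎

## VII. Discussion

For one-bit files, the best constant $c$ such that every simple graph admits rate $c/N$ is exactly $4/3$, and two-bit files already allow a larger one. Shanbhag and Krishnan [8] suggested that null queries might give capacity-achieving schemes with minimal subpacketization on some classes of graphs. By Corollary 3, a class on which $L=1$ achieves capacity must exclude all large complete graphs and almost all graphs.

We do not claim that the constants in Theorems 3 and 4 are optimal. The asymptotic value of $N\,\mathsf C(K_N)$ remains open between $1.3497$ and $1.3923$, and that of $N\,\mathsf C_1(K_{N/2,N/2})$ remains open between $\sqrt2$ and $3/2$.
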